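# Nearly Hilbertian Norms without Almost Nonexpansive Retractions onto Nontrivial Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real separable Hilbert space of dimension at least three, finite or infinite, and let $0<\eta\le 1/2$. We construct an equivalent uniformly convex and 2-uniformly smooth norm on $H$ whose duality mapping differs from the identity by an $\eta$-Lipschitz mapping. In this norm, every retraction onto a closed convex set, other than $H$ or a subset of a line, has Lipschitz constant at least $1+c\eta^2$. The constant $c>0$ is absolute, and the order $\eta^2$ is optimal. The linear case answers negatively a question of V. Milman on almost isometrically complemented Euclidean subspaces, and gives a dimension-free lower bound in a problem of Bosznay and Garay. In these spaces the zeros of an $m$-accretive operator lie on a line unless they fill the space, and every strongly positive operator is a multiple of the identity.

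## 1. Introduction and Preliminaries

All spaces are real. A *plane* is a two-dimensional linear subspace, and a *cone* is a closed convex cone with vertex at the origin.

Let $X$ be a smooth Banach space. Its *normalized duality mapping* $J$ is the derivative of $\frac12\|\cdot\|^2$. An operator $A\subset X\times X$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, $I+A$ is onto. A bounded linear operator $V$ is *strongly positive* if, for some $\bar\gamma>0$,

$$\langle Vx,Jx\rangle\ge\bar\gamma\|x\|^2,\qquad \|aI-bV\|=\sup_{\|y\|\le1}|\langle (aI-bV)y,Jy\rangle| \tag{1}$$

for all $x\in X$, $a\in[0,1]$, and $b\in[-1,1]$.

Let $C\subset X$ be nonempty, closed, and convex. A *retraction* onto $C$ is a mapping $R:X\to C$ that fixes every point of $C$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $t\ge0$. We write $\lambda(C)$ for the infimum of the Lipschitz constants of all retractions onto $C$, sunny or not. We call $C$ *trivial* if $C=X$ or $C$ lies in a line. By the Hahn–Banach theorem, trivial sets admit nonexpansive retractions.

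Building on [2, 3], Ceng, Al-Mezel, and Ansari [1] gave iterative methods for systems of variational inequalities and zeros of accretive operators in uniformly convex, 2-uniformly smooth spaces. Their methods require a sunny nonexpansive retraction onto a set $C$ with $C\pm C\subset C$, that is, onto a closed subspace. They also require an operator satisfying (1). These objects replace the metric projection and the positive definite operator of the Hilbert space theory. The scope of such methods thus depends on whether good convexity and smoothness supply these objects, exactly or approximately.

There are classical obstructions to exact existence. Kakutani [4] showed that, in dimension at least three, only Hilbert spaces have norm-one projections onto all closed subspaces. Bosznay and Garay [5] showed that a generic norm on $\mathbb R^n$, $n\ge3$, has no norm-one projection of rank $2,\dots,n-1$; see also Gruber [6] for fixed point sets. They asked how large the least norm of such a projection can be. For hyperplanes, Kobos [7] obtained a lower bound whose excess over $1$ decays superexponentially with $n$.

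Dvoretzky's theorem suggests that these obstructions might fade in high dimension. V. Milman asked the following question (see [8]).

> Given $k$, $D$, and $\varepsilon>0$, must every $D$-Euclidean normed space of sufficiently large dimension have a $k$-dimensional subspace that is both $(1+\varepsilon)$-Euclidean and $(1+\varepsilon)$-complemented?

Gowers and Wyczesany [8] disproved a stronger assertion, in which the Euclidean structure is prescribed and the projection must be orthogonal. To our knowledge, the original question has remained open. The spaces of Gluskin [9], Szarek [10], and Pisier [11] have many badly complemented subspaces, but they are far from Hilbert space. Enflo [12] constructed a space in which the constants of all bases are bounded away from $1$.

We show that the obstructions do not fade. In every dimension $n\ge3$, and on $\ell_2$, we construct norms for which $J-I$ is $\eta$-Lipschitz, $0<\eta\le1/2$, and

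$$1+c\eta^2\le\lambda(C)\le1+2\eta^2\quad\text{for every nontrivial closed convex set } C, \tag{2}$$

where $c>0$ is absolute. The construction is random in finite dimension (Section 2) and explicit on $\ell_2$ (Section 3). Section 4 treats accretive and strongly positive operators in these spaces.

We now fix the setting. Let $H$ be a Hilbert space. The symbol $|\cdot|$ denotes its norm and the associated operator norm. Adjoints, gradients, $\operatorname{dist}$, and the metric projection $P_C$ refer to $|\cdot|$. Lipschitz constants of retractions refer to a second norm $\|\cdot\|$.

For $\kappa\le1/2$, we call $X=(H,\|\cdot\|)$ *$\kappa$-Hilbertian* if $\frac12\|\cdot\|^2$ has a gradient $J$ such that $J-I$ is $\kappa$-Lipschitz for $|\cdot|$. Then $J$ is an odd homogeneous bijection, $\frac12|x-y|\le|Jx-Jy|\le\frac32|x-y|$, and

$$(1-\kappa)|w|^2\le\|x+w\|^2-\|x\|^2-2\langle Jx,w\rangle\le(1+\kappa)|w|^2. \tag{3}$$

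In particular, $(1-\kappa)|w|^2\le\|w\|^2\le(1+\kappa)|w|^2$. Adding (3) for $w$ and $-w$ shows that $X$ is 2-uniformly convex and 2-uniformly smooth. In Lemmas 1–5, $X$ is such a space and $C$ is nonempty, closed, and convex.

**Lemma 1.** *We have $\lambda(C)\le1+2\kappa^2$.*

*Proof.* Put $y=P_Cx-P_Cx'$ and $w=x-x'-y$. Then $\langle y,w\rangle\ge0$, so (3) gives

$$\|y+w\|^2\ge\|y\|^2-2\kappa|y||w|+(1-\kappa)|w|^2\ge\|y\|^2-2\kappa^2|y|^2.$$

Since $|y|^2\le|y+w|^2\le2\|y+w\|^2$, we obtain $\|y\|^2\le(1+4\kappa^2)\|x-x'\|^2$. □

The *tangent cone* of $C$ at $p\in C$ is the closure of $\bigcup_{t>0}t(C-p)$.

**Lemma 2.** *If $C$ admits a $\Lambda$-Lipschitz retraction, then so does every tangent cone of $C$.*

*Proof.* Let $R$ be the retraction and $K$ the tangent cone at $p$. The mappings $R_mx=m(R(p+x/m)-p)$ are $\Lambda$-Lipschitz, vanish at $0$, and take values in $K$. Their pointwise weak limit along a free ultrafilter has the same properties. It fixes each set $t(C-p)$ pointwise, and hence fixes $K$ pointwise. □

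**Lemma 3.** *Let $B$ be the Euclidean unit ball of an $m$-dimensional subspace $E$, and let $v\in H$. Suppose that $x+v\notin C$ and $|P_C(x+v)-x|\le s$ for all $x\in B$. Then there are a tangent cone $K\ne H$ of $C$ and a linear mapping $D:E\to H$ such that*

$$D(E)\subset K,\qquad |De-e|\le\sqrt{2ms}\,|e|\quad(e\in E).$$

*Proof.* The mapping $g(x)=P_C(x+v)$ from $E$ to $H$ is 1-Lipschitz for $|\cdot|$, and so is differentiable almost everywhere [13]. The divergence theorem, applied to $P_Eg(x)-x$, shows that $\operatorname{div}P_Eg$ has mean at least $m(1-s)$ over $B$. Choose $x\in B$ at which the derivative $D$ of $g$ exists and $\operatorname{tr}(P_ED)\ge m(1-s)$. For an orthonormal basis $(e_i)$ of $E$,

$$\sum_i|De_i-e_i|^2\le2m-2\operatorname{tr}(P_ED)\le2ms.$$

Let $K$ be the tangent cone at $p=g(x)$. It contains each vector $De=\lim_{t\downarrow0}(g(x+te)-p)/t$. The nonzero vector $x+v-p$ has nonpositive inner product with every element of $K$, so $K\neq H$. □

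**Lemma 4.** *Let $H$ be separable, $\dim H\ge3$, and let $C$ be nontrivial. Then some tangent cone $K\ne H$ of $C$ contains a plane. If $C$ has interior points, $K$ can be chosen to be a half-space.*

*Proof.* If $C$ has interior points, Mazur's theorem [13] gives a boundary point with a unique supporting hyperplane. The tangent cone there is a half-space.

Otherwise, translate and dilate $C$ so that it contains the unit disc $B$ of a plane. Choose $v\notin2C$ with $|v|\le1/8$. Since $C-B\subset2C$, the set $B+v$ misses $C$. Lemma 3 applies with $m=2$ and $s=1/8$, and the resulting mapping $D$ is injective. □

In a smooth space, $J$ maps the range of a norm-one projection into the range of its adjoint (see Calvert [14]). An approximate form for orthogonal projections is used in [8]. We need the following nonlinear form.

**Lemma 5.** *Let $R$ be a $(1+\gamma)$-Lipschitz retraction onto a cone $K$, where $0<\gamma\le1$.*

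(a) *For $k\in K$ and $x\in H$, we have $\langle Jk,x-Rx\rangle\le3\sqrt\gamma\,|k|\,|x-Rx|$.*

(b) *If $Jx=\sum_{i=1}^mJk_i$ with $k_i\in K$, then $\operatorname{dist}(x,K)\le17\sqrt\gamma\sum_i|k_i|$.*

*Proof.* (a) Put $v=x-Rx$. For $t>0$, the point $Rx+tk$ is fixed by $R$. Hence $\|tk\|\le(1+\gamma)\|tk-v\|$. By (3) and $(1+\gamma)^{-2}\ge1-2\gamma$,

$$2t\langle Jk,v\rangle\le3\gamma t^2|k|^2+\tfrac32|v|^2.$$

Divide by $2t$ and minimize over $t$.

(b) Put $\Sigma=\sum_i|k_i|$, so that $|x|\le3\Sigma$. Since $R0=0$, we have $\|x-v\|^2\le(1+3\gamma)\|x\|^2$. Now (3) and (a) yield

$$|v|^2\le4\langle Jx,v\rangle+6\gamma\|x\|^2\le12\sqrt\gamma\,\Sigma|v|+81\gamma\Sigma^2.$$

Thus $|v|\le17\sqrt\gamma\,\Sigma$. □

**Lemma 6** (see [15] and [13, Chapter 7]). *If a closed subspace of a reflexive Banach space admits a $\Lambda$-Lipschitz retraction, then it is the range of a linear projection of norm at most $\Lambda$.*

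**Lemma 7** (see [16]). *The fixed point set of a nonexpansive self-mapping of a uniformly convex Banach space is closed and convex. If it is nonempty, it admits a nonexpansive retraction.*

Our norms have the following form. A *perturbation* is a function $h(x)=q(x)/|x|^{d-2}$, $h(0)=0$, where $q$ is a continuous homogeneous polynomial of even degree $d\ge2$. Finite linear combinations of perturbations are perturbations. The Hessian of $h$ is bounded on $H\setminus\{0\}$, so $F=\nabla h$ has a finite Lipschitz constant $\operatorname{Lip}F$ for $|\cdot|$. Moreover,

$$F(tx)=tF(x)\quad(t\in\mathbb R),\qquad F(x)=\nabla q(x)-(d-2)q(x)x\quad(|x|=1). \tag{4}$$

If $\eta>0$ and $\eta\operatorname{Lip}F\le1/2$, then

$$\|x\|^2=|x|^2+2\eta h(x) \tag{5}$$

is strongly convex, even, and 2-homogeneous. It defines an $(\eta\operatorname{Lip}F)$-Hilbertian space $X(h,\eta)$ with $J=I+\eta F$.

**Remark 8.** To prove (2), it suffices to find a perturbation $h$ and absolute constants $c_0,\eta_0>0$, with $\eta_0\operatorname{Lip}F\le1/2$, such that for $0<\eta\le\eta_0$ no nontrivial closed convex set in $X(h,\eta)$ admits a $(1+c_0\eta^2)$-Lipschitz retraction. Indeed, $2\eta_0h$ has a 1-Lipschitz gradient, and $X(2\eta_0h,\eta)=X(h,2\eta_0\eta)$. This gives the lower bound for all $\eta\le1/2$, with $c=4\eta_0^2c_0$. The upper bound is Lemma 1.

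## 2. A Random Norm and Its Retraction Constants

In finite dimension we take $q$ to be a Gaussian polynomial. A good retraction would make the component of $F$ normal to some subspace almost linear on that subspace. We exclude this by comparing a small ball probability with the size of a net, a strategy that goes back to [9, 10].

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. For every $n\ge3$ there is a perturbation $h$ on $\mathbb R^n$, with 1-Lipschitz gradient, such that (2) holds in $X(h,\eta)$ for all $0<\eta\le1/2$.*

*Proof.* Below, $A_1,A_2,\dots$ are positive absolute constants. Let $G\in(\mathbb R^n)^{\otimes50}$ have independent standard Gaussian entries, and put

$$q(x)=n^{-1/2}\langle G,x^{\otimes50}\rangle,\qquad h(x)=q(x)/|x|^{48}.$$

We begin by bounding $\operatorname{Lip}F$. The sphere has a $1/100$-net with at most $201^n$ points. The norm of $G$ as a 50-linear form is at most twice its largest absolute value on tuples from this net. These values are standard Gaussian variables, so the norm is at most $A_1\sqrt n$ with probability at least $3/4$. On this event, denoted by $\Omega_0$, we have $\operatorname{Lip}F\le L$ for an absolute constant $L\ge1$.

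Fix $2\le k\le n-1$ and put $m=\min\{k,n-k\}$. Let $\mathcal P_k$ be the set of pairs $(\pi,T)$, where $\pi$ is an orthogonal projection of rank $k$, $T=(I-\pi)T\pi$, and $|T|\le4L$. Define

$$\Psi(\pi,T)=\sup_{|x|\le1}|(I-\pi)F(\pi x)-Tx|.$$

Next, we prove that every fixed pair satisfies

$$\mathbb P\{\Psi(\pi,T)\le s\}\le(A_2s)^{5nm}\qquad(s>0). \tag{6}$$

By rotation invariance, we may assume that $\pi$ has range $Y=\operatorname{span}\{e_1,\dots,e_k\}$. For $y\in Y$ and $w\in Y^\perp$, put

$$p(y;w)=\langle\nabla q(y),w\rangle-|y|^{48}\langle Ty,w\rangle.$$

This polynomial is homogeneous of degree 49 in $y$. Let $\widehat p(y_1,\dots,y_{49};w)$ be its polarization in $y$. If $\Psi(\pi,T)\le s$, then (4) gives $|p|\le s$ on unit vectors. The polarization formula then bounds the multilinear norm of $\widehat p$ by $A_3s$.

For a multiset $\alpha$ of 49 indices from $\{1,\dots,k\}$ and an index $i>k$, put $\xi_{\alpha,i}=\sqrt n\,\widehat p(e_\alpha;e_i)$, where $e_\alpha$ lists the corresponding basis vectors. Up to a deterministic summand, $\xi_{\alpha,i}$ is 50 times the average of the entries of $G$ indexed by the rearrangements of $(\alpha,i)$. Distinct pairs $(\alpha,i)$ use disjoint sets of entries. Hence these variables are independent Gaussians, and their densities are bounded by an absolute constant. We group some of them into disjoint vectors.

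- If $k\le2n/3$, take the vectors $(\xi_{\alpha,i})_{i>k}$ for which $\alpha$ is supported in a pair $\{2j-1,2j\}$ with $j\le k/2$. There are $50\lfloor k/2\rfloor\ge50m/3$ such vectors, each of dimension $n-k\ge n/3$.
- If $k>2n/3$, then $k\ge3$. Take the vectors $(\xi_{\beta\cup\{j\},i})_{3\le j\le k}$, where $i>k$ and $\beta$ is a multiset of 48 indices from $\{1,2\}$. There are $49m$ such vectors, each of dimension $k-2\ge2n/9$.

In both cases the total dimension is at least $5nm$. If $\Psi(\pi,T)\le s$, each vector has length at most $A_3s\sqrt n$. A ball of this radius in dimension $r\ge2n/9$ has volume at most $(A_4s)^r$. This proves (6) when $A_2s\le1$, and (6) is trivial otherwise.

We now pass from fixed pairs to all pairs. Both $T$ and one of $\pi$, $I-\pi$ have rank at most $m$. A contraction of rank at most $m$ has the form $B_1B_2^*$ with $n\times m$ contractions $B_1,B_2$. By the volumetric estimate, for $0<\varepsilon\le1$ the set $\mathcal P_k$ contains an $\varepsilon$-net with at most $(A_5/\varepsilon)^{4nm}$ points, distances being measured in operator norm in each component. By (6), the probability that $\Psi\le(2L+2)\varepsilon$ at some net point, for some $k$, is at most

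$$\sum_{k=2}^{n-1}(A_6\varepsilon)^{n\min\{k,n-k\}}.$$

Fix an absolute $\varepsilon\in(0,1]$ with $A_6\varepsilon\le1/4$. The sum is then at most $n4^{-n}<1/2$. On $\Omega_0$ we have

$$|\Psi(\pi,T)-\Psi(\pi',T')|\le2L|\pi-\pi'|+|T-T'|.$$

Consequently, we can fix a realization of $G$ such that $\operatorname{Lip}F\le L$ and

$$\Psi>\varepsilon\quad\text{on }\mathcal P_k\text{ for all }2\le k\le n-1. \tag{7}$$

Finally, choose $c_0,\eta_0>0$ with $6\sqrt{c_0}+4L^2\eta_0\le\varepsilon$. Let $\eta\le\eta_0$, and suppose that a nontrivial closed convex set $C$ admits a $(1+c_0\eta^2)$-Lipschitz retraction. We claim that there are a subspace $Y$ with $2\le\dim Y\le n-1$ and a linear mapping $Z:Y^\perp\to Y$ such that

$$|\langle Jy,w+Zw\rangle|\le3\sqrt{c_0}\,\eta\,|y|\,|w+Zw|\qquad(y\in Y,\ w\in Y^\perp). \tag{8}$$

If $C$ has empty interior, its tangent cone at a relative interior point is a subspace $Y$ of such a dimension. Lemmas 2 and 6 give a projection $P$ onto $Y$ with $\|P\|\le1+c_0\eta^2$. Lemma 5(a), applied to $\pm y$, gives (8) with $Z=-P|_{Y^\perp}$.

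If $C$ has interior points, Lemmas 2 and 4 give a retraction $R$, with the same constant, onto a half-space $\{x:\langle x,f\rangle\le0\}$, where $|f|=1$. The vector $v=f-Rf$ satisfies $\langle v,f\rangle\ge1$. Put $Y=f^\perp$ and define $Z$ by $f+Zf=v/\langle v,f\rangle$. Again Lemma 5(a) gives (8).

Now expand

$$\langle Jy,w+Zw\rangle=\langle y,Zw\rangle+\eta\langle Fy,w\rangle+\eta\langle Fy,Zw\rangle. \tag{9}$$

Since $3\sqrt{c_0}\le L$, relations (8) and (9) give $|Z|\le2L\eta(1+|Z|)$. As $2L\eta\le1/2$, it follows that $|Z|\le4L\eta\le1$. Dividing (9) by $\eta$, we find for unit vectors $y\in Y$ and $w\in Y^\perp$ that

$$|\langle Fy+\eta^{-1}Z^*y,w\rangle|\le6\sqrt{c_0}+4L^2\eta\le\varepsilon.$$

Thus $\pi=P_Y$ and $T=-\eta^{-1}Z^*\pi$ contradict (7). Remark 8 finishes the proof. □

**Remark 10.** Theorem 9 compares with earlier work as follows.

(a) The space is $\sqrt{(1+\eta)/(1-\eta)}$-Euclidean. Hence Milman's question has a negative answer for every $D>1$ and every $k\ge2$, with $\varepsilon$ depending only on $D$. In contrast with [8], the projection may be oblique and the subspace need not be almost Euclidean.

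(b) In the problem of Bosznay and Garay [5], the lower bound $1+c/4$ holds for all $n\ge3$ and all ranks $2,\dots,n-1$ at once. The bound in [7] concerns rank $n-1$ and tends to $1$ as $n\to\infty$.

(c) Nonlinear retractions and arbitrary nontrivial closed convex sets are covered.

## 3. An Explicit Norm and Its Retraction Constants

The counting argument is unavailable on $\ell_2$. An $\ell_2$-sum of the preceding spaces does not help, since its summands are 1-complemented.

We instead combine two perturbations. The first has a prescribed Hessian $S_j$ on each of a sequence of orthogonal subspaces $H_j$. A good retract that contains lines close to $H_0$ and $H_j$ must then be almost invariant under $I+\eta S_j$. The second perturbation forces a good retract containing a plane to come close to $H_0,\dots,H_7$. The operators $S_j$ are chosen so that this closeness spreads to every $H_j$ without accumulating error.

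Write $H=\ell_2=\bigoplus_{j\ge0}H_j$, with each $H_j$ infinite-dimensional, and let $P_j$ be the orthogonal projection onto $H_j$. Separately, identify $H$ with $\mathbb R^2\otimes\ell_2$. For $1\le i\le4$, let $Q_i$ be the orthogonal projection onto $(\cos\frac{i\pi}4,\sin\frac{i\pi}4)\otimes\ell_2$. Then $Q_1+Q_3=I$ and

$$Q_1Q_2Q_3Q_4Q_1+Q_3Q_4Q_1Q_2Q_3=-\tfrac14Q_1-\tfrac14Q_3=-\tfrac14I. \tag{10}$$

Define self-adjoint operators $S_j$ with $|S_j|\le1$ as follows.

- $S_0=0$, and $S_i=Q_i-I$ for $1\le i\le4$.
- $S_5$ is an orthogonal involution exchanging $H_{2i}$ and $H_{2i+1}$ for all $i\ge0$.
- $S_6$ is an orthogonal involution fixing $H_0$ and exchanging $H_{2i+1}$ and $H_{2i+2}$ for all $i\ge0$.
- $S_j=P_j$ for odd $j\ge7$.
- $S_8,S_{10},\dots$ are the projections $u\otimes u:x\mapsto\langle x,u\rangle u$, where $u$ runs through a dense sequence in the unit sphere.

Put $t_j(x)=|P_jx|^2/|x|^2$ and $\chi(t)=3t^2-2t^3$, and define

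$$h_*(x)=\frac12\sum_{j\ge0}\chi(t_j(x))\langle S_jx,x\rangle. \tag{11}$$

Since $\sum_j|P_jx||P_jx'|\le|x||x'|$, the series for $|x|^6h_*(x)$ comes from an absolutely convergent series of 8-linear forms with bounded sum. Thus $h_*$ is a perturbation with $d=8$, and it may be differentiated term by term.

Fix

$$\tau=10^{-6},\qquad\delta=6000\tau^2,\qquad\theta=\tau^2/400.$$

Choose disjoint finite sets $\mathcal R_0,\dots,\mathcal R_7\subset\{11,15,19,\dots\}$ such that

$$\sum_{r\in\mathcal R_j}\frac1r\ge\frac2{\theta^2}\qquad(0\le j\le7), \tag{12}$$

and let $\mathcal R$ be their union. For $r\in\mathcal R_j$, choose a linear isometry $U_r$ from the Hilbert tensor power $H^{\otimes r}$ into $H_j$, in such a way that all the ranges are mutually orthogonal. Put

$$h_r(x)=\frac{\langle U_rx^{\otimes r},x\rangle}{|x|^{r-1}},\qquad F_r=\nabla h_r,\qquad L_r=\operatorname{Lip}F_r.$$

Choose numbers $a_r>0$, in increasing order of $r$, so small that

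$$\sum_{r\in\mathcal R}a_rL_r\le\tau^2,\qquad 2^{(r+1)/2}\sum_{s\in\mathcal R,\ s>r}a_sL_s\le\theta a_r\quad(r\in\mathcal R). \tag{13}$$

Our perturbation is

$$h=h_*+\sum_{r\in\mathcal R}a_rh_r,\qquad F=\nabla h. \tag{14}$$

**Lemma 11.** *We have $\operatorname{Lip}F\le91$. Moreover, the following statements hold, with absolute constants $N,M\ge1$.*

(a) *If $u\in H_j$ is a unit vector and $|x-u|,|x'-u|\le4\tau$, then*

$$|Fx-Fx'-S_j(x-x')|\le\delta|x-x'|.$$

(b) *For every plane $E$ and every $j\le7$, there are a unit vector $u\in H_j$ and vectors $w_1,\dots,w_N\in E$ such that*

$$\sum_\ell w_\ell=0,\qquad\sum_\ell|w_\ell|\le M,\qquad\operatorname{dist}\Big(u-\sum_\ell Fw_\ell,\ E\Big)\le2\theta.$$

*Proof.* (a) At a unit vector $x$, write $\sigma_i=t_i(1-t_i)$. Direct differentiation gives

$$\nabla t_i=2(P_ix-t_ix),\qquad\nabla^2t_i=2(P_i-t_iI)-2x\otimes\nabla t_i-2\nabla t_i\otimes x.$$

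Hence $|\nabla t_i|^2=4\sigma_i\le1$ and $|\nabla^2t_i|\le6$. Since $\chi'(t_i)=6\sigma_i$ and $|\chi''|\le6$ on $[0,1]$, the gradient and Hessian of $\chi(t_i)$ have norms at most $6\sigma_i$ and $60\sigma_i$. The product rule yields

$$\Big|\nabla^2h_*-\sum_i\chi(t_i)S_i\Big|\le42\sum_i\sigma_i\le84(1-t_j)$$

for every $j$, because $\sum_it_i=1$. Using $0\le\chi(t)\le3t$ and $1-\chi(t)=\chi(1-t)$, we obtain

$$|\nabla^2h_*(x)-S_j|\le90(1-t_j(x)). \tag{15}$$

By homogeneity, (15) holds for all $x\ne0$. Taking $j=0$ and using (13), we get $\operatorname{Lip}F\le91$. On the ball in (a) we have $1-t_j\le64\tau^2$, so $|\nabla^2h-S_j|\le5761\tau^2\le\delta$ there. Integration along the segment from $x'$ to $x$ proves (a).

(b) Let $e_1,e_2$ be an orthonormal basis of $E$, and put $\rho_r=(|U_r^*e_1|^2+|U_r^*e_2|^2)^{1/2}$. Orthogonality of the ranges gives $\sum_r\rho_r^2\le2$. By (12), we can therefore fix $r\in\mathcal R_j$ with

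$$\sqrt r\,\rho_r\le\theta. \tag{16}$$

Put $N=2\max\mathcal R+3$, $\varphi_\ell=2\pi\ell/N$, and $x_\ell=\cos\varphi_\ell\,e_1+\sin\varphi_\ell\,e_2$. For a vector-valued function $g$ on the unit circle of $E$, define

$$\mathcal L[g]=\frac{2^{(r+1)/2}}N\sum_{\ell=1}^N\cos(r\varphi_\ell)\,g(x_\ell).$$

The operation $\mathcal L$ annihilates trigonometric polynomials of degree less than $r$. By (4), $\nabla h_*$ has degree at most 9 on the circle, and $F_s$ has degree at most $s+2$. Thus $\mathcal L$ annihilates the identity mapping, $\nabla h_*$, and every $F_s$ with $s\in\mathcal R$, $s<r$. It follows from (13) that

$$|a_r^{-1}\mathcal L[F]-\mathcal L[F_r]|\le\theta. \tag{17}$$

In the complexification, let $z=(e_1-\mathrm ie_2)/\sqrt2$. Then $z,\bar z$ are orthonormal, and $x_\ell=(e^{\mathrm i\varphi_\ell}z+e^{-\mathrm i\varphi_\ell}\bar z)/\sqrt2$. Therefore

$$\zeta:=\mathcal L[x^{\otimes r}]=(z^{\otimes r}+\bar z^{\otimes r})/\sqrt2$$

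is a real unit vector of $E^{\otimes r}$. Put $u=U_r\zeta\in H_j$, and write $\zeta=\zeta_1\otimes e_1+\zeta_2\otimes e_2$, so that $|\zeta_1|^2+|\zeta_2|^2=1$.

Let $w\perp E$ be a unit vector. For $1\le i\le r$, let $\iota_i:E^{\otimes(r-1)}\to H^{\otimes r}$ insert $w$ in position $i$. These isometries have mutually orthogonal ranges, so $\iota=\sum_i\iota_i$ has norm $\sqrt r$. For a unit vector $x\in E$, (4) gives

$$\langle F_rx,w\rangle=\langle U_rx^{\otimes r},w\rangle+\langle\iota\,x^{\otimes(r-1)},U_r^*x\rangle.$$

Both terms on the right are linear functions of $x^{\otimes r}$. Applying $\mathcal L$ and using (16), we find

$$|\langle\mathcal L[F_r]-u,w\rangle|=\Big|\sum_{b=1}^2\langle\iota\zeta_b,U_r^*e_b\rangle\Big|\le\sqrt r\,\rho_r\le\theta.$$

Together with (17), this gives $\operatorname{dist}(u-a_r^{-1}\mathcal L[F],E)\le2\theta$. Now take

$$w_\ell=\frac{2^{(r+1)/2}}{a_rN}\cos(r\varphi_\ell)\,x_\ell,\qquad M=1+\max_{s\in\mathcal R}\frac{2^{(s+1)/2}}{a_s}.$$

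Then $\sum_\ell w_\ell=0$, $\sum_\ell|w_\ell|\le M$, and $\sum_\ell Fw_\ell=a_r^{-1}\mathcal L[F]$ by (4). □

Fix absolute constants $c_0,\eta_0>0$ such that

$$(17\sqrt{c_0}+2\cdot91^2\eta_0)M\le\theta,\qquad68\sqrt{c_0}\le\tau\delta. \tag{18}$$

In particular, $91\eta_0\le1/2$. For a cone $K$ and a bounded linear operator $T$, define

$$d_j=\inf_{u\in H_j,\ |u|=1}\operatorname{dist}(u,K\cap(-K)),\qquad\omega(T)=\sup_{k\in K,\ |k|\le1}\operatorname{dist}(Tk,K).$$

The function $\omega$ is sublinear, and $|\omega(T)-\omega(T')|\le|T-T'|$. Comparing $T'k$ with $P_K(T'k)$ shows that

$$\omega(TT')\le\omega(T)+\omega(T')\qquad\text{if }|T|,|T'|\le1. \tag{19}$$

**Lemma 12.** *Let $0<\eta\le\eta_0$, and let $K$ be a cone admitting a $(1+c_0\eta^2)$-Lipschitz retraction in $X(h,\eta)$.*

(a) *If $K$ contains a plane, then for each $j\le7$ there is a unit vector $u_j\in H_j$ with $\operatorname{dist}(\pm u_j,K)\le3\theta$.*

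(b) *If $d_j<\tau$ for $j\le7$, then $K$ is a linear subspace, and $d_j<\tau$ and $\omega(S_j)\le5\delta$ for all $j\ge0$.*

*Proof.* (a) Apply Lemma 11(b) to a plane $E\subset K$, and put $g=\sum_\ell Fw_\ell$. Then $\sum_\ell Jw_\ell=\eta g$. Let $x=J^{-1}(\eta g)$. Since $|x|\le2\eta|g|\le2\cdot91\eta M$, we have

$$|g-x/\eta|=|Fx|\le2\cdot91^2\eta M.$$

Lemma 5(b) gives $\operatorname{dist}(x/\eta,K)\le17\sqrt{c_0}M$. Thus $\operatorname{dist}(g,K)\le\theta$ by (18). Replacing each $w_\ell$ by $-w_\ell$ gives the same bound for $-g$. Since $K+E=K$, (a) follows.

(b) We begin with the implication

$$d_j<\tau\quad\Longrightarrow\quad\omega(I+\eta S_j)\le5\delta\eta. \tag{20}$$

Choose $y,y_0\in K\cap(-K)$ within $\tau$ of unit vectors of $H_j$ and $H_0$, respectively. Given $k\in K$ with $|k|=\tau$, define $x$ by

$$Jx=J(y+k)+J(-y)+Jy_0.$$

Then $|x-y_0|\le3\tau$, and

$$x-y_0=k+\eta\big(F(y+k)-Fy\big)-\eta(Fx-Fy_0).$$

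Lemma 11(a), used for $j$ and for $0$, gives $|x-y_0-(I+\eta S_j)k|\le4\delta\eta\tau$. By Lemma 5(b) and (18),

$$\operatorname{dist}(x-y_0,K)=\operatorname{dist}(x,K)\le68\sqrt{c_0}\,\eta\le\delta\eta\tau.$$

These two estimates prove (20).

Next, we prove that $K$ is a subspace. For $1\le i\le4$, the operator $I+\eta S_i=Q_i+(1-\eta)(I-Q_i)$ is a contraction of $H$. Let $m=\lceil6/\eta\rceil$, so that $6\le m\eta\le7$. The $m$th power of this operator is within $e^{-6}$ of $Q_i$. By (19) and (20),

$$\omega(Q_i)\le35\delta+e^{-6}<1/100.$$

Now (10) and (19) give $\omega(-I)\le40/100<1$.

On the other hand, let $k\in K$ and put $k'=k+P_K(-k)\in K$. Then $|k'|\le\omega(-I)|k|$ and $-k=P_K(-k)-k'$. Hence

$$\operatorname{dist}(-k,K)\le\operatorname{dist}(-k',K)\le\omega(-I)^2|k|.$$

Thus $\omega(-I)\le\omega(-I)^2$, which forces $\omega(-I)=0$. So $K$ is a subspace, and (20) becomes

$$d_j<\tau\quad\Longrightarrow\quad\omega(S_j)\le5\delta. \tag{21}$$

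It remains to reach every $H_j$. One of the isometries $S_5,S_6$ maps $H_j$ onto $H_{j+1}$, and (21) applies to both of them. Therefore

$$d_{j+1}\le d_j+5\delta\qquad(j\ge0). \tag{22}$$

Suppose that $j\ge7$ is odd and $d_j<\tau$. Choose a unit vector $u\in H_j$ such that $y=P_Ku$ satisfies $|y-u|<\tau$. Then $|P_jy|\ge1/2$. Since $S_j=P_j$, (21) gives $\operatorname{dist}(P_jy,K)\le5\delta$. Normalizing $P_jy$ improves the bound on $d_j$ to $d_j\le10\delta$. By (22), both $d_{j+1}$ and $d_{j+2}$ are at most $20\delta<\tau$. Induction from $j=7$ shows that $d_j<\tau$ for all $j$, and (21) gives the remaining assertion. □

**Theorem 13.** *There are an absolute constant $c>0$ and a positive multiple $\widehat h$ of the perturbation (14) on $\ell_2$, with 1-Lipschitz gradient, such that (2) holds in $X(\widehat h,\eta)$ for all $0<\eta\le1/2$.*

*Proof.* We use Remark 8. Let $\eta\le\eta_0$, and suppose that a nontrivial closed convex set in $X(h,\eta)$ admits a $(1+c_0\eta^2)$-Lipschitz retraction. By Lemmas 2 and 4, so does a cone $K\ne H$ containing a plane.

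Take the vectors $u_0,\dots,u_7$ of Lemma 12(a). They are orthonormal. If $B$ is the unit ball of their span, then

$$\operatorname{dist}(\pm x,K)\le3\sqrt8\,\theta\le9\theta\qquad(x\in B).$$

Choose a unit vector $f$ with $\langle f,k\rangle\le0$ for all $k\in K$, and put $v=10\theta f$. For $x\in B$ we have $\langle f,x+v\rangle\ge\theta$, so $x+v\notin K$. Also $|P_K(x+v)-x|\le19\theta$.

Lemma 3 gives a tangent cone $K'\ne H$ of $K$ containing vectors $\pm Du_j$ with

$$|Du_j-u_j|\le\sqrt{304\theta}<\tau\qquad(j\le7).$$

By Lemma 2, Lemma 12(b) applies to $K'$. Thus $K'$ is a nonzero proper subspace, and its function $\omega$ satisfies $\omega(S_j)\le5\delta$ for all $j$. By density, $\omega(u\otimes u)\le5\delta$ for every unit vector $u$.

Choose unit vectors $y\in K'$ and $w\perp K'$, and put $u=(y+w)/\sqrt2$. Then $(u\otimes u)y=(y+w)/2$ is at distance $1/2$ from $K'$. This is a contradiction. □

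**Remark 14.** The restrictions in Theorems 9 and 13 are necessary.

(a) By Lemma 1, no $\eta$-Hilbertian norm has a gap of larger order than $\eta^2$.

(b) In dimension two, every nonempty closed convex set is a nonexpansive retract [17].

(c) A nonseparable reflexive space has separable infinite-dimensional 1-complemented subspaces [18], so separability cannot be omitted.

## 4. Zeros of Accretive Operators and Strongly Positive Operators

We return to the objects used in the iterative methods of [1].

**Theorem 15.** *Let $X$ be any of the spaces constructed in Theorems 9 and 13.*

(a) *A nonexpansive mapping $X\to X$ with three noncollinear fixed points is the identity. In particular, the zero set of an $m$-accretive operator is either $X$ or a subset of a line.*

(b) *Let $T$ be linear with $\|T\|\le1$. If the infimum of $\|(I-T)|_E\|$ over all planes $E$ is zero, then $T=I$.*

(c) *Every strongly positive operator on $X$, in the sense of (1), is a multiple of the identity.*

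*Proof.* (a) Combine Lemma 7 with (2). The zeros of an $m$-accretive operator $A$ are the fixed points of the nonexpansive mapping $(I+A)^{-1}$.

(b) In finite dimension, compactness gives a plane of fixed points, and (a) applies. In infinite dimension, write $X=X(h,\eta)$ with $h$ from (14) and $\eta\le\eta_0$. Put $A=I-T$, so that $|A|\le3$ and $\langle Ax,Jx\rangle\ge0$.

Pass to an ultrapower $\widetilde H$ along a free ultrafilter on $\mathbb N$, keeping the notation for the extended mappings. By (3), the extended norm is $\frac12$-Hilbertian with duality mapping $I+\eta F$. Both parts of Lemma 11 persist, with $\widetilde H_j$ in place of $H_j$, because their constants are uniform. The proof of Lemma 12 uses only Lemmas 5 and 11, identity (10), and the descriptions of $S_0,\dots,S_6$ and of $S_j$ for odd $j$. Hence Lemma 12 also holds in $\widetilde H$.

The kernel $Y$ of $A$ in $\widetilde H$ contains a plane. By the mean ergodic theorem, it is the range of a norm-one projection. Since $Y$ is a subspace and $3\theta<\tau$, the two parts of Lemma 12 give, for every $j$, a vector $y_j\in Y$ within $\tau$ of a unit vector of $\widetilde H_j$.

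Let $0<\varepsilon\le1$. If $|x|\le2$, $|Ax|\le\varepsilon$, and $|w|=\sqrt\varepsilon$, then

$$0\le\langle A(x+w),J(x+w)\rangle\le\tfrac92|Ax|+\langle w,A^*Jx\rangle+\tfrac92|w|^2.$$

Choosing $w$ opposite to $A^*Jx$ gives

$$|A^*Jx|\le9\sqrt\varepsilon. \tag{23}$$

Choose $k\in H$ with $|k|=1$ and $|Ak|\le\varepsilon$, and put

$$g_j=J(y_j+\tau k)-Jy_j-J(y_0+\tau k)+Jy_0.$$

By (23), $|A^*g_j|\le36\sqrt\varepsilon$. By Lemma 11(a), $|g_j-\eta\tau S_jk|\le2\delta\eta\tau$. These bounds do not depend on $j$. By density,

$$|A^*(u\otimes u)k|\le\frac{36\sqrt\varepsilon}{\eta\tau}+2\delta|A|\qquad(u\in H,\ |u|=1).$$

Every unit vector $f\ne\pm k$ of $H$ equals $(u_+\otimes u_+)k-(u_-\otimes u_-)k$, where $u_\pm=(k\pm f)/|k\pm f|$. Hence

$$|A|=|A^*|\le\frac{72\sqrt\varepsilon}{\eta\tau}+4\delta|A|.$$

Letting $\varepsilon\to0$ gives $A=0$.

(c) Let $\alpha$ and $\beta$ be the infimum and supremum of $\langle Vx,Jx\rangle$ over $\|x\|=1$. By homogeneity, (1) gives

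$$\|2V-(\alpha+\beta)I\|=\beta-\alpha.$$

It therefore suffices to exclude $\alpha<\beta$. In that case $U=(2V-(\alpha+\beta)I)/(\beta-\alpha)$ has norm one, and there are norm-one vectors $x_n^\pm$ with $\langle Ux_n^\pm,Jx_n^\pm\rangle\to\pm1$. Uniform convexity gives $Ux_n^\pm\mp x_n^\pm\to0$. Applying the contractions $(I\pm U)/2$, we obtain

$$\|sx_n^++tx_n^-\|\ge(1-o(1))\max\{|s|,|t|\},$$

uniformly in $s,t$. Thus, for large $n$, these vectors span planes, and the norm of $I-U^2$ on these planes tends to zero. By (b), $U^2=I$.

So $(I+U)/2$ and $(I-U)/2$ are complementary projections of norm at most one. Neither is the identity, and one of them has rank at least two. This contradicts (a). □

**Remark 16.** Theorem 15 limits the scope of the convergence theory in the following ways.

(a) All our spaces meet the geometric hypotheses of [1, Theorem 18], and the finite-dimensional ones also meet those of [1, Theorem 21]. In these spaces the remaining hypotheses force $C$ to be $\{0\}$, a line, or $X$. They also force $V$ to be scalar and the common solution set to be trivial.

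(b) A sufficiently small change of norm does not restore the retractions. If $\|x\|\le\|x\|'\le D\|x\|$ with $D<1+c\eta^2$, then (2) shows that no nontrivial closed convex set is a nonexpansive retract for $\|\cdot\|'$.
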